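# How Many Extreme Actions Determine the Minkowski Sum of Storage Flexibilities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint flexibility of a storage fleet over $d$ time periods is a Minkowski sum of polytopes. Öztürk et al. attach a vertex of this sum to each of the $2^d$ charge/discharge sign vectors, and they use the convex hull of $d^2$ sampled vertices as an inner approximation. We ask how many of these vertices determine the sum exactly, for fleets of any size. For lossless storages with symmetric power limits the answer is $\lfloor 2d/3\rfloor+2$, and the optimal set of sign vectors is unique up to a global sign. Thus, 66 vertices suffice for a day in quarter-hourly periods. The answer becomes $\Theta(d^2)$ with a final energy constraint, $\Theta(d^5)$ with asymmetric power limits, and $\Theta(d^6)$ with both. In each case no continuous exact encoding is shorter by more than a constant factor, and the sum can be recovered by a linear program whose size does not depend on the number of devices. With a common self-discharge factor, exponentially many vertices can be necessary. With individual factors, all $2^d$ do not suffice.

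**Index Terms:** energy storage, flexibility aggregation, Minkowski sum, extreme actions, exact reconstruction, hysteresis

## I. Introduction

An aggregator has to tell a grid operator which total power profiles its devices can deliver. These profiles form the Minkowski sum $\mathcal M$ of the individual flexibility sets. Listing all devices describes $\mathcal M$, but such a list grows with the fleet and discloses customer data. Hence, one looks for short descriptions whose length depends only on the horizon $d$.

Most known descriptions are approximate, cf. [3], [4], [5] for recent examples. Öztürk, Faulwasser, Worthmann, Preißinger, and Rheinberger [1], see also [2], let every device charge or discharge as much as possible according to a common sign vector $j\in\{-1,1\}^d$. The sum $v^j$ of these *extreme actions* is a vertex of $\mathcal M$. They approximate $\mathcal M$ by the convex hull of $d^2$ random such vertices and leave the best choice of sign vectors open.

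Short exact descriptions are known when power flows in one direction. Examples are the capacity curve of discharging fleets [6] and the permutahedra of charging vehicles [7]. For bidirectional lossless devices, Wen et al. [8] give an exact model with $2(2^d-1)$ inequalities, and Mukhi, Loho, and Abate [9] show that $\mathcal M$ is a generalized polymatroid. These models require either exponentially many numbers or access to the individual devices.

The present paper treats the vertices $v^j$ as measurements of the fleet and asks how many are needed to infer all of $\mathcal M$, including the part outside their convex hull. To our knowledge, this question has not been considered. We make three contributions. First, we determine the required number for the lossless storages of [1], cf. Table I. Second, we show that these vertices are an exact encoding of optimal order and that they can be decoded by linear programming. Third, we show that no polynomial bound holds under self-discharge.

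**Table I.** Least number of summed extreme actions that determine $\mathcal M$.

| Power limits | Free final energy | Minimum final energy |
|---|---|---|
| symmetric | $\lfloor 2d/3\rfloor+2$ | $\Theta(d^2)$ |
| arbitrary | $\Theta(d^5)$ | $\Theta(d^6)$ |

Some of the tools are borrowed. Proposition 1 restates the description in [8], [9] in terms of extreme actions, and Lemma 1 is an instance of the classical decomposition of right-hand sides into type cones [13]. With free final energy, an extreme action is the increment sequence of a stop operator from hysteresis theory [11]. The sign vectors in Theorem 1 are analogous to the first-order reversal curves by which Mayergoyz identifies Preisach models [12].

Section II reduces the question to linear algebra, and Section III states the main results. Section IV treats self-discharge, Section V covers reconstruction and disaggregation, and Section VI concludes.

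**Notation:** We write $r^+=\max(r,0)$ and $x(A)=\sum_{t\in A}x_t$. A *word* $w$ is a sequence of signs of length $|w|\le d$, and a sign vector is a word of length $d$. Powers denote repetition, as in $+^k-^m$.

## II. Preliminaries

We use the model of [1] with time step $1$ and minimum state of charge (SoC) $0$. A lossless storage $\theta=(p,q,E,b,f)$ has charging and discharging limits $p,q\ge0$, capacity $E$, initial SoC $b\in[0,E]$, and minimum final SoC $f\in[0,E]$ with $f\le b+dp$. Its flexibility $\mathcal B(\theta)$ is the set of $x\in\mathbb R^d$ with
$$-q\le x_t\le p,\qquad 0\le b+\sum_{s\le t}x_s\le E\quad(1\le t\le d),\qquad b+\sum_{s\le d}x_s\ge f.$$
We consider four classes, each of which is a pointed polyhedral cone of parameters:
$$\mathcal C_1:\ p=q,\ f=0;\qquad \mathcal C_2:\ p=q;\qquad \mathcal C_3:\ f=0;\qquad \mathcal C_4:\ \text{no restriction}.$$
A *fleet* is a finite list $\theta_1,\dots,\theta_n$ from a class, and $\mathcal M=\sum_i\mathcal B(\theta_i)$. All parameters may differ between devices. Since $\lambda\mathcal B(\theta)=\mathcal B(\lambda\theta)$ for $\lambda\geq0$, fleets with nonnegative weights are again fleets.

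**Definition 1 (Extreme actions).** For $j\in\{-1,1\}^d$, let $y^j(\theta)$ be the lexicographic maximizer of $(j_1x_1,\dots,j_dx_d)$ over $\mathcal B(\theta)$. Put $v^j=\sum_i y^j(\theta_i)$.

For $f=0$ this is Definition 1 of [1]. For $f>0$ it replaces the correction in [1, Algorithm 2], which can overfill the storage: for $d=2$, $\theta=(1,2,2,2,2)$, and $j=(-1,-1)$, that algorithm returns $(1,-1)$. Lexicographic order is compatible with addition, so $v^j$ is the lexicographic maximizer over $\mathcal M$. In particular, it is a vertex that depends only on $\mathcal M$.

A SoC in $[0,E]$ at time $t$ can be continued feasibly if and only if it is at least $\phi_t=f-(d-t)p$. Hence, the SoC along $y^j$ satisfies $S_0=b$ and
$$S_t=\begin{cases}\min(S_{t-1}+p,\,E),& j_t=1,\\ \max(S_{t-1}-q,\,0,\,\phi_t),& j_t=-1.\end{cases}\tag{1}$$
It depends on $j$ only through the prefix $w=(j_1,\dots,j_t)$. We denote it by $S_w(\theta)$ and put $s_w=S_w-b$. These functions are continuous and positively homogeneous in $\theta$.

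**Definition 2 (Determining sets).** A set $\mathcal J\subseteq\{-1,1\}^d$ is *determining* for a class $\mathcal C$ if any two fleets from $\mathcal C$ with the same $v^j$ for all $j\in\mathcal J$ have the same Minkowski sum. The least size of such a set is $g(\mathcal C)$.

The next three statements are proved in Appendix A.

**Proposition 1.** *Let $A_j^\pm=\{t:j_t=\pm1\}$. For every lossless fleet,*
$$\mathcal M=\{x:\ x(A_j^+)\le v^j(A_j^+),\ \ x(A_j^-)\ge v^j(A_j^-)\ \text{ for all } j\in\{-1,1\}^d\}.$$

**Lemma 1.** *The classes $\mathcal C_1,\dots,\mathcal C_4$ contain finite sets $\mathcal K$ of sizes $O(d^2)$, $O(d^3)$, $O(d^6)$, $O(d^8)$ with the following property. For each $\theta$ in the class there are $\lambda_\kappa\ge0$, at most five of them nonzero, such that $S_w(\theta)=\sum_{\kappa\in\mathcal K}\lambda_\kappa S_w(\kappa)$ for all words $w$, and $\mathcal B(\theta)=\sum_\kappa\lambda_\kappa\mathcal B(\kappa)$.*

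Fix a class. Let $V$ be the linear span of all functions $s_w$ on it, which is finite-dimensional by Lemma 1. Let $V(\mathcal J)$ be the span of those $s_w$ for which $w$ is a prefix of an element of $\mathcal J$.

**Proposition 2.**

1. *$\mathcal J$ is determining if and only if $V(\mathcal J)=V$.*
2. *Let $n\ge\dim V$. If $\mathcal M$ can be recovered from the value of a continuous map $\mathcal C^n\to\mathbb R^m$, then $m\ge\dim V$.*

## III. Main Results

We first isolate the influence of the initial SoC. The proofs of Lemmas 2 and 3 are in Appendix B.

Let $w$ be a word of length $t$ with $l$ minus signs. Its *walk* $W_0=0,W_1,\dots,W_t$ moves by $p$ for each plus sign and by $-q$ for each minus sign. Put
$$M=\max_sW_s,\qquad N=-\min_sW_s,\qquad L=(d-l)p-lq .$$
Let $e_w(p,q,E)$ be the value of $S_w$ for $b=f=0$.

**Lemma 2.** *We have $S_w=\max(e_w,\phi_t)+G_w$, where*
$$G_w=G(M,N,L):=\bigl(\min(b,E-M)-\max(N,f-L)\bigr)^+ .\tag{2}$$
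*For $f=0$ this reads $S_w=e_w+(\min(b,E-M)-N)^+$. Moreover, $e_w\le W_t+N$, with equality if $E\ge M+N$.*

Call $(M,N,L)$ *regular* if $0<M\le dp$, $N>0$, and $-N<L<M$. For the classes with $f=0$, we drop $L$ and the condition on it.

**Lemma 3.** *Fix $p,q>0$. Suppose that a linear combination of functions $G(M,N,L)$ with distinct arguments vanishes at all storages of the class that have these power limits. Then every regular argument has coefficient zero.*

We can now settle the first class exactly.

**Theorem 1 (Symmetric power limits).** *Let $K=\lfloor(d+1)/3\rfloor$, $K'=\lfloor d/3\rfloor$, and*
$$\mathcal J^\star=\{+^k-^{d-k}:0\le k\le K\}\cup\{-^k+^{d-k}:0\le k\le K'\}.$$
*A set is determining for $\mathcal C_1$ if and only if it contains $\mathcal J^\star$ or $-\mathcal J^\star$. In particular, $g(\mathcal C_1)=\lfloor 2d/3\rfloor+2$.*

*Proof.* By homogeneity, let $p=q=1$. We describe a storage by $(a,b)$ with $a=E-b$. Then $s_{-w}(a,b)=-s_w(b,a)$, so $\mathcal J$ is determining if and only if $-\mathcal J$ is.

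*Sufficiency.* Put $R_0=K+K'=\lfloor2d/3\rfloor$ and $C_R=\min(R,E)$. Let $P_{M,N}$ and $Q_{M,N}$ be the functions $s_w$ for $w=+^M-^{M+N}$ and $w=-^N+^{M+N}$, respectively. Both walks have maximum $M$ and minimum $-N$, and their values of $e_w$ are $0$ and $C_{M+N}$. Lemma 2 gives
$$Q_{M,N}-P_{M,N}=C_{M+N}.$$
Since $K+2K'\le2K+K'\le d$, both words are prefixes of elements of $\mathcal J^\star$ when $M\le K$ and $N\le K'$. Hence, $C_R\in V(\mathcal J^\star)$ for all $R\le R_0$.

Let $V_0\subseteq V(\mathcal J^\star)$ be spanned by these $C_R$ and by the $s_w$ for the prefixes of $+^k-^{d-k}$ and $-^k+^{d-k}$ with $k\le K'$. This space is invariant under exchanging $a$ and $b$. To show $s_w\in V_0$ for an arbitrary word, we may therefore replace $w$ by $-w$.

As a function of $E$, $e_w$ is piecewise affine with integer breakpoints, vanishes at $0$, and is constant for $E\ge M+N$. Thus,
$$e_w\in\operatorname{span}\{C_R:R\le M+N\}.\tag{3}$$

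*Case 1: $M+N\le R_0$.* We may assume $M\le N$. The walk visits both extremes, so $2M+N\le d$ and $M\le K'$. Hence, $P_{M,N}\in V_0$. By Lemma 2 and (3), $s_w=P_{M,N}+e_w\in V_0$.

*Case 2: $M+N>R_0$.* Write $w=w'w''$, where $w'$ is the shortest prefix that visits both extremes. We may assume that $w'$ ends at the minimum. Then $2M+N\le|w'|\le d$. As $M+N>2d/3$, both $M$ and $|w''|$ are less than $d/3$. Hence, $P_{M,N}\in V_0$. Lemma 2 gives $e_{w'}=0$, so $e_w=e_{w''}$, which lies in $V_0$ by (3). Again $s_w=P_{M,N}+e_w\in V_0$.

By Proposition 2, $\mathcal J^\star$ is determining.

*Necessity.* The single storages $(d,d)$ and $(d-1,d)$ are distinguished by $+^d$ and by no other sign vector. Hence, $+^d$ is needed, and by symmetry so is $-^d$.

Let $0\le k<K$ and $m=d-2k-2$, so that $m\ge k$. Compare the fleets
$$\{(k,m),\,(k+1,m+1)\}\qquad\text{and}\qquad\{(k+1,m),\,(k,m+1)\}.$$
Under $+^{k+1}-^{d-k-1}$, the final value of $s_w$ is $-m-1$ for the storage $(k,m+1)$ and $-m$ for the other three. Thus, the Minkowski sums differ.

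Call a step *blocked* if it is not executed at full power. Suppose that under some $j$ the storage $(k,m)$ has no blocked plus sign. Then $(k,m+1)$ has none either, because $s_w$ is nonincreasing in $b$. Raising $a$ changes neither trajectory, so both fleets have the same $v^j$. The same conclusion holds if $(k,m)$ has no blocked minus sign.

A distinguishing $j$ therefore blocks $(k,m)$ in both directions. If a plus sign is blocked first, this takes at least $(k+1)+(k+m+1)=d$ steps, which forces $j=+^{k+1}-^{d-k-1}$. If a minus sign is blocked first, it takes at least $d+m-k$ steps, which forces $m=k$ and $j=-^{k+1}+^{d-k-1}$.

For $k<K'$ we have $m>k$. Hence, $+^{k+1}-^{d-k-1}$ is needed, and by symmetry so is its negative. If $K>K'$, then $k=K'$ shows that $+^K-^{d-K}$ or its negative is needed as well. ∎

For the other classes we obtain the order of growth.

**Theorem 2 (General lossless storages).** *We have*
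$$g(\mathcal C_2)=\Theta(d^2),\qquad g(\mathcal C_3)=\Theta(d^5),\qquad g(\mathcal C_4)=\Theta(d^6).$$
*For each of the four classes, $\dim V=\Theta(d\,g(\mathcal C))$. Hence, for large fleets, the $d\,g(\mathcal C)$ vertex coordinates are, up to a constant factor, a shortest continuous encoding of $\mathcal M$.*

*Proof.* Let $\gamma=1,2,5,6$ for $\mathcal C_1,\dots,\mathcal C_4$. Define $\Gamma$ and $\Gamma(\mathcal J)$ like $V$ and $V(\mathcal J)$, with $G_w$ in place of $s_w$. Let $U$ be spanned by the function $b$ and all functions $\max(e_w,\phi_{|w|})$.

The latter functions do not involve $b$. The ray count in the proof of Lemma 1, with one parameter fewer, bounds $\dim U$ by $O(d)$, $O(d^2)$, $O(d^4)$, $O(d^6)$, respectively. Thus, $\dim U=O(d^\gamma)$.

By Lemma 2, $V+U=\Gamma+U$ and $V(\mathcal J)+U=\Gamma(\mathcal J)+U$. A sign vector contributes at most $d$ to $\dim V(\mathcal J)$. If $V(\mathcal J)\ne V$, a suitable further sign vector contributes at least one. For every $\mathcal J$, Proposition 2 therefore gives
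$$\frac{\dim\Gamma-\dim U}{d}\le\frac{\dim V}{d}\le g(\mathcal C)\le|\mathcal J|+\dim\Gamma-\dim\Gamma(\mathcal J)+2\dim U .$$
It remains to establish two facts:

- **(L)** $\dim\Gamma=\Omega(d^{\gamma+1})$.
- **(U)** Some $\mathcal J$ of size $O(d^\gamma)$ satisfies $\dim\Gamma-\dim\Gamma(\mathcal J)=O(d^\gamma)$.

Appendix C proves them for symmetric power limits, and Appendix D for arbitrary ones. ∎

## IV. Storages with Self-Discharge

Now let the SoC evolve by $S_t=\alpha S_{t-1}+x_t$ with $0<\alpha<1$, and keep $p=q$ and $f=0$. Definitions 1 and 2 apply unchanged.

**Theorem 3.**

1. *If all devices share a known rational factor $\alpha\in(1/2,1)$, then every determining set has at least $\binom d{\lfloor d/2\rfloor}$ elements.*
2. *If the factors may differ between devices and $d\ge2$, then no set is determining.*

*Proof.* 1) Take $p=q=1$ and a capacity so large that it is never reached. Put $\beta=1/\alpha$ and $W_w=\sum_sw_s\beta^s$. Let $N_w$ be the maximum of $-W_{w'}$ over all prefixes $w'$ of $w$, including the empty one. Induction gives
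$$\beta^{|w|}S_w=W_w+\max(b,N_w).$$

Distinct words have distinct values $W_w$. Indeed, the difference of two such values, halved if the lengths agree, is an integer polynomial in $\beta$ with leading coefficient $\pm1$. Its rational roots are integers, whereas $1<\beta<2$.

By the ballot theorem, $\binom d{\lfloor d/2\rfloor}$ sign vectors $j$ have only nonpositive suffix sums. For such $j$, summation by parts gives $\sum_{s>t}j_s\beta^s<0$ for all $t<d$. Thus, $N_j=-W_j>0$, and $N_w\ne N_j$ for every word $w\neq j$.

Compare two devices with initial SoCs $N_j\pm\varepsilon$ to two devices with initial SoC $N_j$. For small $\varepsilon>0$, the summed SoCs agree for every word $w\ne j$ and differ for $w=j$. Hence, $j$ belongs to every determining set.

2) Take $p=q=E=1$ and $b=0$. Along $y^j$ the SoC is $(1+j_t)/2$, so $y^j$ is affine in $\alpha$. Two devices with factors $\alpha\pm\varepsilon$ therefore have the same $v^j$, for all $j$, as two devices with factor $\alpha$. In the first two coordinates, a device projects onto the parallelogram spanned by $(1,-\alpha)$ and $(0,1)$. The first fleet thus projects onto a hexagon and the second onto a parallelogram. ∎

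## V. Reconstruction and Disaggregation

We return to lossless fleets. Suppose that an operator receives the vertices $v^j$ for a determining set $\mathcal J$. It solves the linear feasibility problem
$$\sum_{\kappa\in\mathcal K}\lambda_\kappa\,y^j(\kappa)=v^j\quad(j\in\mathcal J),\qquad\lambda\ge0 .$$
A solution exists by Lemma 1. Every solution is a fleet with the observed vertices, so
$$\mathcal M=\sum_{\kappa\in\mathcal K}\lambda_\kappa\mathcal B(\kappa).$$
This is an exact linear model of size polynomial in $d$ and independent of $n$. Optimizing over it gives the centralized optimum for every objective that depends on the total power.

For $\mathcal C_1$, one may use the $(d+1)^2$ storages with $p=1$ and $a,b\in\{0,\dots,d\}$. Indeed, capping $a$ and $b$ at $d$ does not change the polytope, and each $s_w$ is affine on the triangles cut out by the lines where $a$, $b$, or $a+b$ is an integer.

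To disaggregate a profile $x\in\mathcal M$, the aggregator uses the weights $\lambda_{i\kappa}$ that Lemma 1 assigns to device $i$. It finds $x_\kappa\in\mathcal B(\kappa)$ with $x=\sum_\kappa(\sum_i\lambda_{i\kappa})x_\kappa$, which is again a linear program of size independent of $n$. Device $i$ then receives $\sum_\kappa\lambda_{i\kappa}x_\kappa\in\mathcal B(\theta_i)$.

## VI. Conclusions

For lossless storages, polynomially many summed extreme actions determine the whole Minkowski sum, and they encode it with optimal length up to a constant factor. For symmetric power limits and $d=96$, the 66 vectors of Theorem 1 are exact, whereas the sampling rule of [1] uses 9216 vectors for an approximation.

The bounds are worst-case statements for exact data and time-invariant limits. The exponents for asymmetric power limits are too large for day-ahead use, but narrow parameter ranges, such as those in the benchmark of [1], may need far fewer vertices. The sets in Theorem 2 are completed by a dimension argument, and a closed form for them remains open, as does the sensitivity of the reconstruction to noise.

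## Appendix

### A. Proofs for Section II

*Proof of Proposition 1.* Sets given by bounds on the coordinates and on their prefix sums are generalized polymatroids, and so are their Minkowski sums [9, Lemma 1 and Theorem 3], [10, Ch. 14]. In particular, $\mathcal M$ is described by upper and lower bounds on the sums $x(A)$, $A\subseteq\{1,\dots,d\}$. It therefore suffices to show that $y=y^j(\theta)$ maximizes $x(A_j^+)$ and minimizes $x(A_j^-)$ over $\mathcal B(\theta)$.

Let $x\in\mathcal B(\theta)$ have SoC $X_t$, and put
$$D_t=\sum_{s\le t,\ j_s=1}(y_s-x_s),\qquad D_t'=\sum_{s\le t,\ j_s=-1}(x_s-y_s).$$
Then $S_t-X_t=D_t-D_t'$. We show $D_t,D_t'\ge0$ by induction. If $j_t=1$, then $D'_t=D'_{t-1}$. Either $y_t=p$, which gives $D_t\ge D_{t-1}$, or $S_t=E\ge X_t$, which gives $D_t\ge D_t'$. If $j_t=-1$, then either $y_t=-q$ or $S_t=\max(0,\phi_t)\le X_t$, and the argument is symmetric. ∎

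*Proof of Lemma 1.* By (1), each $S_w$ is built by minima and maxima from forms $c+kp-lq$ with $c\in\{0,E,b,f\}$ and integers $|k|,|l|\le d$. Cut the class by all hyperplanes on which two such forms agree. Including the facets of the class, there are $O(d^2)$ hyperplanes, and $O(d)$ if $p=q$. Every $S_w$ is linear on each resulting cone.

Let $\mathcal K$ contain one generator of each extreme ray of these cones. A ray in dimension $r$ is determined by $r-1$ hyperplanes, and the classes have dimensions $3,4,4,5$. This gives the stated sizes. Carathéodory's theorem, applied in a cone containing $\theta$, gives the weights. The identity for $\mathcal B(\theta)$ follows from Proposition 1. ∎

*Proof of Proposition 2.* The prefix sums of $v^j$ are the numbers $\sum_is_w(\theta_i)$ for the prefixes $w$ of $j$. By Proposition 1 and the remark after Definition 1, knowing $\mathcal M$ is equivalent to knowing the functional $F\mapsto\sum_iF(\theta_i)$ on $V$. Knowing $v^j$ for $j\in\mathcal J$ is equivalent to knowing its restriction to $V(\mathcal J)$.

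1) Sufficiency is now immediate. If $V(\mathcal J)\ne V$, some nonzero functional on $V$ vanishes on $V(\mathcal J)$. Point evaluations span the dual of $V$, so this functional has the form $F\mapsto\sum_i\mu_iF(\theta_i)$. The storages $|\mu_i|\theta_i$ with $\mu_i>0$ and those with $\mu_i<0$ form two fleets, to which we may add a common device. They agree on $\mathcal J$ and have different Minkowski sums.

2) Let $r=\dim V$, and choose $\theta_1,\dots,\theta_r$ with linearly independent evaluations. Keep any further devices fixed. The fleets $(\lambda_1\theta_1,\dots,\lambda_r\theta_r)$ with $\lambda\in(0,\infty)^r$ have distinct Minkowski sums. The encoding thus yields a continuous injection $(0,\infty)^r\to\mathbb R^m$, and invariance of domain gives $m\ge r$. ∎

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $S_w^0$ be the value of $S_w$ for $f=0$. Since $\phi_0\le b$ and $\phi_t=\phi_{t-1}+p\le E$, induction in (1) gives $S_w=\max(S_w^0,\phi_t)$. We claim that
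$$S_w^0=W_t+\min(\max(b,N),E-M)=W_t+\max(\min(b,E-M),N)\tag{4}$$
if $M+N\le E$, and that $S_w^0$ is independent of $b$ if $M+N\ge E$.

The claim holds for the empty word. If (4) holds and a plus sign is appended, the first expression remains valid with the new $W_t$ and $M$. If a minus sign is appended, the second remains valid with the new $W_t$ and $N$. In both cases the result is independent of $b$ once $M+N\ge E$, and it stays so afterwards. This proves the claim.

Setting $b=0$ in (4) gives $e_w=W_t+N$ for $E\ge M+N$. The inequality follows because $e_w$ is nondecreasing in $E$.

Note that $\phi_t=W_t+f-L$. For $M+N\le E$, we obtain
$$S_w-\max(e_w,\phi_t)=\max\bigl(\min(b,E-M),N,f-L\bigr)-\max(N,f-L)=G_w .$$
For $M+N\ge E$, both $S_w-\max(e_w,\phi_t)$ and $G_w$ vanish. Finally, if $f=0$, then $\phi_t\le0$ and $-L\le-W_t\le N$. ∎

*Proof of Lemma 3.* With the Heaviside function $H$, we have on all of $\mathbb R^3$
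$$G(M,N,L)=\int_N^\infty H(b-\lambda)\,H(E-M-\lambda)\,H(\lambda-f+L)\,d\lambda .$$
Hence, the distribution $-\partial_b\partial_E\partial_fG$ is the measure $d\lambda$ on the ray $(b,E,f)=(\lambda,\lambda+M,\lambda+L)$, $\lambda\ge N$. Applying $\partial_b+\partial_E+\partial_f$ gives the Dirac mass at $(N,N+M,N+L)$.

Distinct arguments give distinct points. A regular argument gives a point in the open set $0<b<E$, $0<f<\min(E,b+dp)$, on which the combination vanishes. Its coefficient is therefore zero. For $f=0$, omit the last factor and apply $\partial_b\partial_E(\partial_b+\partial_E)$. ∎

### C. Proof of Theorem 2: Symmetric Power Limits

Let $p=q=1$. For $\mathcal C_1$, (U) follows from Theorem 1. The words $+^M-^{M+N}$ with $1\le M,N\le d/3$ give (L) by Lemma 3.

For $\mathcal C_2$, the function $G_w$ depends only on $(M,N,l)$. Let $\mathcal J$ consist of the first $d$ signs of the sequences
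$$+^M-^{M+N}(+-)^\infty\qquad\text{and}\qquad-^N+^{M+N}-^\infty,\qquad0\le M,N\le d .$$
Consider a nonempty word $w$ with data $(M,N,l)$. It satisfies $l\ge N$, and $|w|\ge2l-N$ because its walk ends at or above $-N$.

*Case 1: $l\ge M+N$.* The word $+^M-^{M+N}(+-)^{l-M-N}$ has the same data and length $2l-N\le d$.

*Case 2: $l<M+N$.* The walk of $w$ cannot pass from its maximum to its minimum. It therefore passes from its minimum to its maximum, and $w$ has at least $M+N$ plus signs. The word $-^N+^{M+N}-^{l-N}$ has the same data and length at most $|w|$.

Hence, $\Gamma(\mathcal J)=\Gamma$, which proves (U).

For (L), take $1\le M,N\le d/5$ and any integer $l$ with $-N<d-2l<M$. Then $l\ge M+N$ and $2l-N<d$, so the word in Case 1 exists. This gives $\Omega(d^3)$ distinct regular arguments, and Lemma 3 applies. ∎

### D. Proof of Theorem 2: Arbitrary Power Limits

By homogeneity and continuity, we may take $q=\rho\in(0,1)$ and $p=1-\rho$. We follow the highest and lowest points of a walk as $\rho$ increases.

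**Step 1: Events.** Identify a word with its path of points $z=(t,h)$, where $h$ is the number of plus signs among the first $t$ signs. The value of the walk at $z$ is its *level* $h-\rho t$. There are $O(d^2)$ points.

The fractions with denominator at most $d$, called *critical slopes*, cut $(0,1)$ into open intervals $I$. On each $I$, the levels of distinct points are distinct and have a fixed order. Let $z_I^+(w)$ and $z_I^-(w)$ be the highest and lowest points of $w$ on $I$.

Let $Y$ be the vector space with one basis element $[z,z']$ for each pair of points. Define
$$\chi(w)=\bigl([z_I^+(w),z_I^-(w)]\bigr)_I\in\bigoplus_IY .$$
By (2), off the critical slopes, $G_w$ is the image of $\chi(w)$ under a linear map. For $\mathcal C_4$ this map depends only on $l$, and for $\mathcal C_3$ it is the same for all words. The critical slopes can be ignored by continuity.

An *upper event* at a critical slope $\rho$ is a triple $(u,u';z)$ of points on some path, with $u$ earlier than $u'$, such that at slope $\rho$ the points $u,u'$ have the maximum level $M$ of the path and $z$ has the minimum level $-N$. Its *vector* is $[u,z]-[u',z]$. In a *lower event*, $u,u'$ have the minimum level and $z$ the maximum level, and the vector is $[z,u']-[z,u]$. Any such path *realizes* the event. It does so *strictly* if all its other points have levels in $(-N,M)$.

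An event is *thick* if $M,N\ge2$, and *thin* otherwise. There are $O(d^6)$ events. Only $O(d^5)$ are thin, because $u'-u$ fixes $\rho$, and then one of $u,z$ is among the $O(d)$ points with level in $(-2,2)$.

For an event at $\rho$, let $I$ be the interval immediately to the right of $\rho$. Two words $w,w'$ *isolate* the event if $\chi(w)-\chi(w')$ vanishes to the left of $\rho$ and equals the vector of the event on $I$.

Let $\mathcal W'\subseteq\mathcal W$ be sets of words, and let $Z'\subseteq Z$ be the spans of their vectors $\chi(w)$. Call an event *missed* if it is realized in $\mathcal W$ but not isolated by two words of $\mathcal W'$. We claim that
$$\dim Z-\dim Z'\le O(d^4)+\#\{\text{missed events}\}.\tag{5}$$

Let $Z_I\subseteq Y$ consist of the $I$-components of those elements of $Z$ that vanish to the left of $I$. Define $Z'_I$ likewise. Then $\dim Z=\sum_I\dim Z_I$, and the same holds for $Z'$. The first interval contributes at most $\dim Y=O(d^4)$.

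For any other $I$, with left neighbor $I'$, the space $Z_I$ lies in the span of the jumps $\chi(w)_I-\chi(w)_{I'}$, $w\in\mathcal W$. Changing first the highest and then the lowest point writes each jump as a sum of at most two vectors of events realized by $w$. The vectors of isolated events lie in $Z'_I$. This proves (5).

**Step 2: Strict realizations.** A *staircase* is an integer function of $t$ with increments in $\{0,1\}$. Paths are staircases starting at $0$. Minima and maxima of staircases are staircases.

For a thick event, put
$$\overline h(t)=\lceil M+\rho t\rceil-1,\qquad\underline h(t)=\lfloor-N+\rho t\rfloor+1 .$$
These are the largest and smallest heights with level in $(-N,M)$. Raise $\overline h$ by one at the times of the event's top points, and lower $\underline h$ by one at the times of its bottom points.

Both remain staircases. Indeed, around a top point of height $h$, the values of $\overline h$ change from $h-1,h-1,h$ to $h-1,h,h$, and bottom points are symmetric. We call $[\underline h,\overline h]$ the *corridor*. Clipping any path through the three points to the corridor gives a strict realization.

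**Step 3: Isolation.** Let $w$ realize a thick event strictly. We construct a word $w'$ such that $w,w'$ isolate it. Note that lowering the slope raises the levels of later points more than those of earlier points.

(a) *Upper event.* Exchange the signs $+-$ around $u$. This replaces $u$ by a point of level $M-1$. At slopes below $\rho$, the old and the new point lie above the origin and below $u'$, so $\chi$ is unchanged there. On $I$, the highest point changes from $u$ to $u'$, and the lowest remains $z$.

(b) *Lower event, where some point after $u'$ has level at least $1-N$.* Exchange the signs $-+$ around $u'$. This replaces $u'$ by a point of level $1-N$. At slopes below $\rho$, the old and the new point lie above $u$ and below that later point. On $I$, the lowest point changes from $u'$ to $u$, and the highest remains $z$.

(c) *Lower event, where $w$ ends at $u'$.* Delete the last sign, which is a minus. At slopes below $\rho$, the point $u'$ lies above $u$ and below its own predecessor. On $I$, the effect is as in (b).

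Operations (a) and (b) preserve the number of minus signs.

**Step 4: (U) for $\mathcal C_3$.** We apply (5) to the set of all words. It suffices to find $O(d^5)$ sign vectors whose prefixes isolate all thick events. We divide these events into $O(d^5)$ groups and serve each group by at most two sign vectors.

*Case 1: $z$ is the last of the three points.* Group the upper events by $u$, $u'$, and the height of $z$. Take a strict realization that ends at the earliest $z$ of the group, and extend it by minus signs. Its prefixes realize all events of the group strictly, and one exchange (a) serves them all.

For lower events, group by $u$, $u'$, and the number of minus signs up to $z$. Extend by plus signs and use (b). There are $O(d^5)$ groups in this case.

*Case 2: $u'$ is the last point.* Here the slope changes when $u'$ moves. Fix $u$ and $z$, and denote the top one by $(t^+,h^+)$ and the bottom one by $(t^-,h^-)$. Put $\tau=\min(t^+,t^-)\ge1$. The slopes in $(0,1)$ for which
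$$M(\rho)=h^+-\rho t^+\ge2\qquad\text{and}\qquad N(\rho)=\rho t^--h^-\ge2$$
form an interval $T$, say of length $\delta$. On $T$ we have $M(\rho)\ge2+t^+(\sup T-\rho)$ and $N(\rho)\ge2+t^-(\rho-\inf T)$. Hence, $M(\rho)+N(\rho)\ge4+\tau\delta$.

Cut $T$ into $\lceil d/\tau\rceil$ equal pieces. For $\rho,\rho'$ in one piece and $0\le t\le d$,
$$\bigl(h^++\rho(t-t^+)\bigr)-\bigl(h^-+\rho'(t-t^-)\bigr)\ge M(\rho)+N(\rho)-d\,|\rho-\rho'|\ge4 .\tag{6}$$
For each critical slope of the piece, form the corridor of Step 2, with modifications only at $u$ and $z$. By (6), the intersection of these corridors is bounded by staircases $\underline H\le\overline H$. It contains the origin, $u$, and $z$. By clipping, choose a path inside it that passes through $u$ and $z$ and ends at the later of them, $(t_0,h_0)$.

Consider a lower event with these $u,z$, with slope $\rho$ in the piece, and with $u'=(t',\eta)$. Continue the path by
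$$h(t)=\min\bigl(\overline H(t),\ h_0+t-t_0,\ \eta\bigr),\qquad t_0\le t\le d .$$
The first two terms exceed $-N+\rho t$ for all $t>t_0$. The third exceeds it for $t<t'$ and equals it at $t'$. Hence, the prefix of length $t'$ ends at $u'$ and realizes the event strictly. By (c), this prefix and the preceding one isolate the event. The sign vector depends only on $u$, $z$, the piece, and $\eta$.

For an upper event with $u'=(t',t'-\eta)$, continue instead by $h(t)=\max(\underline H(t),h_0,t-\eta)$. The symmetric argument gives a strict realization, and one exchange (a) at $u$ serves the whole group.

The sum of $1/t$ over all points with $t\ge1$ is at most $2d$. Therefore, the number of groups in this case is
$$O(d)\sum_{u,z}\lceil d/\tau\rceil=O(d^5).$$

**Step 5: (U) for $\mathcal C_4$.** For each thick event, take a strict realization that ends at the last of its three points. Let it have length $t_*$ and contain $l_*$ minus signs. Extend it to a sign vector $j$ in two phases:

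1. If the event is a lower event with last point $u'$, append plus signs until the level is at least $1-N$.
2. Append a minus sign whenever this keeps the level above $-N$, and a plus sign otherwise.

Once a plus sign has been appended, all subsequent levels are below $2-N$. Thus, $j$ realizes the event strictly. Every word realizing the event ends at a level of at least $-N$, so its number $l$ of minus signs satisfies
$$l_*\le l\le\min\bigl(l_*+d-t_*,\ (1-\rho)d+N\bigr).\tag{7}$$

Suppose that the horizon ends before the first phase is complete. Then $(1-\rho)(d-t_*)<1$ and $l_*=(1-\rho)t_*+N$, so (7) allows only one value of $l$.

Otherwise, let $j'$ arise from $j$ by (a) or (b), and put both in $\mathcal J$. Let $l(j)$ be the number of minus signs in $j$. For every $l$ from $l_*$ to $l(j)$, the event is isolated by prefixes of $j$ and $j'$ that both have $l$ minus signs. If no plus sign was appended, then $l(j)=l_*+d-t_*$. If one was, then $l(j)>(1-\rho)d+N-2$. Hence, at most one value in (7) is left out.

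Now apply (5), for each $l$, to the words with exactly $l$ minus signs, and sum over $l$. Each thick event is missed at most once, so
$$\dim\Gamma-\dim\Gamma(\mathcal J)\le(d+1)\bigl(O(d^4)+O(d^5)\bigr)+O(d^6)=O(d^6).$$
Also $|\mathcal J|=O(d^6)$.

**Step 6: (L) for $\mathcal C_3$ and $\mathcal C_4$.** Let $d$ be large and $\nu=\lfloor d/120\rfloor$. Choose points $u,u',z$, in this order, with the following numbers of signs between them:

| Segment | Plus signs | Minus signs |
|---|---|---|
| origin to $u$ | $9\nu,\dots,10\nu$ | $0,\dots,\nu$ |
| $u$ to $u'$ | $k\in\{\nu,\dots,2\nu\}$ | $k'\in\{\nu,\dots,2\nu\}$ |
| $u'$ to $z$ | $0,\dots,\nu$ | $30\nu,\dots,31\nu$ |

We require $\gcd(k,k')=1$. Coprime pairs have positive density, so there are $\Omega(d^6)$ choices.

At $\rho=k/(k+k')\in[1/3,2/3]$, the points $u,u'$ have a common level $M\in[2\nu,20\nu/3]$, and $z$ has level $-N\le-2\nu$. The clipping in Step 2 shows that each choice is a thick upper event. By coprimality, $\rho$ determines $u'-u$. Hence, the event vectors $[u,z]-[u',z]$ that belong to one slope are linearly independent.

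For $\mathcal C_4$, combine each event with each of the at least $2\nu-1$ integers $l$ for which $L=(1-\rho)d-l$ lies in $(0,2\nu)$. Then $(M,N,L)$ is regular. Moreover, $l>38\nu\ge l_*$. We also have $l<(1-\rho)d\le l(j)$, because in Step 5 either $l(j)>(1-\rho)d+N-2$, or $j$ contains at most $13\nu$ plus signs. Step 5 thus supplies isolating words $w,w'$ with $l$ minus signs.

We claim that the resulting $\Omega(d^7)$ functions $G_w-G_{w'}$ are linearly independent. Suppose that a nontrivial combination vanishes, and let $\rho$ be the smallest slope that occurs in it. Restrict the combination to a noncritical slope slightly above $\rho$. Events with larger slopes contribute nothing there. Each remaining term is the difference of the functions $G$ belonging to $(u,z,l)$ and $(u',z,l)$. Their arguments are still regular, and distinct triples give distinct arguments. By Lemma 3, for each $l$ the corresponding combination of event vectors vanishes. This contradicts their independence.

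For $\mathcal C_3$, use one isolating pair per event and drop $l$. The same argument gives $\Omega(d^6)$ independent functions. ∎
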